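# How Efficient Can Exact Training for Positive Unlabeled Learning Be? Tight Exponents under a Spread Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex positive unlabeled (PU) learning with the double hinge loss is a quadratic program over a dense Gram matrix. The USMO algorithm of Sansone, De Natale and Zhou avoids storing this matrix, but still evaluates quadratically many entries. We determine how far this cost can be reduced when the exact optimum is required. The kernel is a bounded black box, the regularization parameter is fixed, and there are $n$ unlabeled and at most $n$ positive samples. We assume that the optimal scores are *spread*: for $t\ge n^{-2/3}$, only $O(nt)$ of them lie within $t$ of a kink of the loss. Independent samples have this property with high probability under a density condition. On spread instances, the exact optimum can be found with linear memory and $O(n^{5/3})$ kernel evaluations deterministically, or with $O(n^{4/3}\log^{2/3}n)$ evaluations and error probability $O(1/n)$. Both exponents are optimal. Algorithms that never err need $\Omega(n^{5/3})$ evaluations, and algorithms with bounded error need $\Omega(n^{4/3})$, even for independent samples from a known distribution whose dimension grows with $n$.

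## 1 Introduction

In positive unlabeled (PU) learning, a binary classifier is trained without any labeled negative sample. Du Plessis, Niu and Sugiyama [2] made the task convex by means of the double hinge loss. Sansone, De Natale and Zhou [1] asked whether the resulting kernel problem can be solved exactly and efficiently without keeping the Gram matrix in memory. Their algorithm, USMO, updates two samples at a time, uses linear memory, and stops at a prescribed tolerance. On experimental grounds, they estimate its running time as at most quadratic.

With a black-box kernel, USMO cannot be subquadratic. If the positive class prior is $\pi$, every feasible point has at least $\pi n$ nonzero unlabeled coefficients. One pass over the $n$ unlabeled samples therefore involves $\Omega(\pi n^2)$ Gram entries.

The initialization of USMO suggests a way around this cost. It ranks the unlabeled samples and cuts the ranking into groups, guessing on which side of each kink of the loss a sample will end up. If the guess were right, only the few samples near the kinks would remain to be optimized. We study **how many kernel evaluations it takes to get these groups exactly right**.

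For fixed regularization, and under a spread condition that limits the number of samples near the kinks (Definition 1), we prove the following.

- If the answer must always be correct, $\Theta(n^{5/3})$ evaluations are necessary and sufficient.
- If a small probability of error is allowed, $\Omega(n^{4/3})$ evaluations are necessary and $O(n^{4/3}\log^{2/3}n)$ are sufficient.
- Independent samples satisfy the spread condition under a density assumption, and both lower bounds already hold for such samples.

Without the spread condition, $\Omega(n^2)$ evaluations are needed (Section 3). The upper bounds use linear memory and assume nothing about the dimension of the data or the spectrum of the kernel. In particular, **finding the exact optimum can be polynomially cheaper than certifying it**.

Section 2 discusses earlier work, and Section 3 sets up the problem and the cost model. Section 4 presents the algorithm. Section 5 proves the upper bounds and the lower bound for algorithms that never err. Section 6 treats independent samples and proves the lower bound for bounded error.

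## 2 Literature Review

### 2.1 Comparison with decomposition and screening methods

Polynomial iteration bounds for decomposition methods are given in [3], [4], and the kernel evaluation costs of several SVM solvers are compared in [5]. These guarantees concern approximate solutions. A method that computes a full kernel row for each coefficient it uses is quadratic on the PU problem, for the reason given above.

Safe screening [6] fixes dual variables whose optimal values can be deduced from an approximate solution. Portnoy and Koenker [7] use a subsample to shrink a linear quantile regression problem before solving it exactly. Our algorithm follows the same principle. The new obstacle is that, with a kernel, **evaluating the screening test is itself a quadratic computation**. We therefore estimate each score only as accurately as its distance from a kink requires, in the manner of successive elimination [8]. The inner solver is the Frank–Wolfe method with inexact gradients [9].

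### 2.2 Comparison with kernel approximation

Nyström methods [10] give subquadratic training by solving a different, low-rank problem. We use approximation only to decide which variables to fix, and we return the optimum of the original problem.

Our two approximation routines are assembled from known ideas. The deterministic one combines Maurey's sparsification [11] with merge-and-reduce [12], [13]. The randomized one treats a low-dimensional part exactly and samples the remainder, as in kernel control variates [14] and Hutch++ [15].

### 2.3 Theoretical studies about the cost of kernel methods

Backurs, Indyk and Schmidt [16] show that high-accuracy training of Gaussian kernel SVMs needs almost quadratic time in the worst case, assuming the Strong Exponential Time Hypothesis.

Cesa-Bianchi, Mansour and Shamir [17] give unconditional bounds in the model used here. For the hinge loss they show that constant accuracy needs $\Omega(1/\lambda^2)$ evaluations, where $\lambda$ is the regularization parameter. This bound does not grow with $n$. Fernandez, Woodruff and Yasuda [18] give tight bounds for kernel ridge regression and kernel $k$-means. Both works hide a block structure in the Gram matrix, and Section 6.2 borrows this device.

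We know of no earlier subquadratic bound for the exact optimum with an arbitrary bounded kernel, and of no earlier separation between finding and certifying that optimum.

## 3 PU Learning Formulation

Let $z_1,\dots,z_p$ be the positive samples and $x_1,\dots,x_n$ the unlabeled ones, with $1\le p\le n$. The kernel has a feature map $\varphi$ into a Hilbert space $\mathcal H$, with $\|\varphi\|\le1$. We write $w(x)=\langle w,\varphi(x)\rangle$. Given $\pi\in(0,1)$ and $\lambda>0$, put

$$\kappa=\frac1{4\lambda},\qquad M=2\pi n,\qquad a=\frac{2\pi}{p}\sum_{j=1}^p\varphi(z_j).$$

Twice the double hinge loss is $L(r)=(r+1)_++(r-1)_+$, which has kinks at $\pm1$. For $f=w+\beta$, twice the training objective of [1] is

$$\frac{\|w\|^2}{2\kappa}-\langle a,w\rangle-2\pi\beta+\frac1n\sum_{u=1}^nL(f(x_u)).\tag{1}$$

We use one dual variable for each sample and each kink. For $i=(u,\varepsilon)\in I=\{1,\dots,n\}\times\{-1,1\}$, write $\varphi_i=\varphi(x_u)$ and $\varepsilon_i=\varepsilon$. The dual problem is

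$$\min_{y\in Y}\ F(y)=\frac{\|w(y)\|^2}{2\kappa}+\frac1n\sum_i\varepsilon_iy_i,\tag{2}$$

where

$$Y=\Big\{y\in[0,1]^I:\sum_iy_i=M\Big\},\qquad w(y)=\kappa\Big(a-\frac1n\sum_iy_i\varphi_i\Big).$$

This is the problem addressed by USMO. To see this, let $s_u=y_{u,-1}+y_{u,1}$ and $c_2=2\kappa/n$. The variable $\sigma_u$ of [1] is $c_2s_u/2$, and its companion variable is optimally set to $2\min\{\sigma_u,c_2-\sigma_u\}$. For fixed $s_u$, the least value of $y_{u,1}-y_{u,-1}$ is $-\min\{s_u,2-s_u\}$. After these eliminations, the objective of [1] equals $\kappa F$ up to a constant.

Define the **thresholds** $b_i(y)=\varepsilon_i-\langle w(y),\varphi_i\rangle$. Expanding the square gives

$$F(y')-F(y)=\frac1n\sum_ib_i(y)(y_i'-y_i)+\frac{\|w(y')-w(y)\|^2}{2\kappa}.\tag{3}$$

**Lemma 1.** *All optimal points $\hat y$ have the same $\hat w=w(\hat y)$, and hence the same thresholds $\hat b_i$. For every $y\in Y$,*

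$$\|w(y)-\hat w\|^2\le2\kappa\,\big(F(y)-F(\hat y)\big).\tag{4}$$

*Let $\hat\beta$ be the $\lceil M\rceil$-th smallest of the $\hat b_i$. Then $\hat y_i=1$ if $\hat b_i<\hat\beta$, and $\hat y_i=0$ if $\hat b_i>\hat\beta$.*

*Proof.* At an optimal point, the linear term of (3) is nonnegative on $Y$. This gives (4) and the uniqueness of $\hat w$. It also shows that $\hat y$ minimizes $\sum_i\hat b_iy_i$ over $Y$. Every such minimizer fills the coordinates in increasing order of $\hat b_i$. ∎

Put $\hat f=\hat w+\hat\beta$. Lemma 1 gives $\hat s_u\in\partial L(\hat f(x_u))$, so $\hat f$ minimizes (1). For $i=(u,\varepsilon)$ we have $\hat\beta-\hat b_i=\hat f(x_u)-\varepsilon$.

**Definition 1.** Let $N(t)=\#\{(u,\varepsilon)\in I:|\hat f(x_u)-\varepsilon|\le t\}$. For $A\ge1$, an instance is **$A$-spread** if $N(t)\le Ant$ for all $t\ge n^{-2/3}$.

The condition allows about $An^{1/3}$ samples to lie exactly on the kinks. It requires neither a gap around the kinks nor a unique dual solution.

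An algorithm knows $n,p,\pi,\lambda$. It accesses the data only by requesting entries of the Gram matrix $K$ of all samples, and it computes exactly with real numbers. Each request is one **evaluation**. The algorithm succeeds if it returns an optimal point of (2). It is **zero-error** if it never returns a non-optimal point, on any instance and for any outcome of its random choices.

Some restriction on the instances is necessary. Take $K=\frac12\mathrm{Id}$, $\pi=1/4$ and $n\ge3$. The unique optimum has $s_u=1/2$ for all $u$. If the entry of one pair of distinct unlabeled samples is changed to $1/4$, their thresholds rise and this point is no longer optimal. An algorithm that succeeds with probability $2/3$ on every instance must therefore request each such pair with probability at least $1/3$.

The question that remains is: **how much of the Gram matrix must be seen in order to solve a spread instance exactly?**

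## 4 Rank-and-Fix Algorithm

The algorithm keeps a set $\mathcal A\subseteq I$ of active variables. All other variables are fixed, $n_1$ of them at 1 and the rest at 0. Let $Y_{\mathcal A}$ be the corresponding face of $Y$. The routine $\mathrm{Eval}(y,\mathcal A,\delta)$ returns numbers $\tilde b_i$ with $|\tilde b_i-b_i(y)|\le\delta$ for all $i\in\mathcal A$.

**Algorithm 1: Rank-and-Fix**

1. Set $\mathcal A\leftarrow I$.
2. For $t=1,\frac12,\frac14,\dots$, as long as $t\ge n^{-2/3}$, perform the following stage.
   - (a) Set $R=|\mathcal A|$, $Q=\max\{1,\kappa R/(nt)\}$, $\delta=t/(256Q)$ and $J=\lceil512Q^2\rceil$. Choose any $y\in Y_{\mathcal A}$.
   - (b) For $j=0,\dots,J-1$: compute $\tilde b=\mathrm{Eval}(y,\mathcal A,\delta)$, find by sorting a minimizer $v\in Y_{\mathcal A}$ of $\sum_{i\in\mathcal A}\tilde b_iv_i$, and set $y\leftarrow y+\frac2{j+2}(v-y)$.
   - (c) Compute $\tilde b=\mathrm{Eval}(y,\mathcal A,\delta)$. Let $\tilde\beta$ be its $(\lceil M\rceil-n_1)$-th smallest entry.
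   - (d) Fix $y_i=1$ if $\tilde b_i<\tilde\beta-t/2$, and $y_i=0$ if $\tilde b_i>\tilde\beta+t/2$. Remove these indices from $\mathcal A$.
3. Form the restriction of (2) to $Y_{\mathcal A}$, reading one kernel row for each active variable. Solve it exactly.

The algorithm does not need to know $A$. Direct summation implements Eval exactly with $O(nR)$ evaluations. The next two subsections give alternatives.

In both, we write $w(y)=4\pi\kappa\,\nu$. Here $\nu$ is a known convex combination of at most $2n$ vectors, each equal to some $\varphi(z_j)$ or $-\varphi(x_u)$. It suffices to estimate $\langle\nu,\varphi_i\rangle$ to within $\delta'=\min\{1,\delta/(4\kappa)\}$. Throughout this section $\delta\le1$, and constants may depend on $\kappa$.

### 4.1 Deterministic Evaluation

**Lemma 2.** *Eval can be implemented deterministically with $O(n/\delta^2)$ evaluations and arithmetic operations, and $O(n)$ memory.*

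*Proof.* We first describe a reduction step. Let $\mu$ be a convex combination of $b$ vectors $\psi_v$ of norm at most 1, and let $j\le b$. Start from $e=0$ and repeat $j$ times: choose $v$ minimizing $\|e+\psi_v-\mu\|$, and add $\psi_v-\mu$ to $e$.

Under the weights of $\mu$, the mean of $\|e+\psi_v-\mu\|^2$ is at most $\|e\|^2+1$. Hence the average of the $j$ chosen vectors is within $j^{-1/2}$ of $\mu$. The step needs only the numbers $\|\psi_v\|^2$, $\langle\psi_v,\mu\rangle$ and $\langle\psi_v,e\rangle$. It costs $O(b^2)$ and uses $O(b)$ memory.

Now put $j_\ell=2^\ell\lceil25/\delta'^2\rceil$, and let $n_\ell$ be the number of vectors present at level $\ell$, with $n_0\le2n$. While $n_\ell>12j_\ell$, split the vectors into $\lceil n_\ell/(4j_\ell)\rceil$ blocks of size at most $4j_\ell$. Reduce each block to at most $j_\ell$ vectors, preserving its total weight. Then

$$n_{\ell+1}\le n_\ell/4+j_\ell\le n_\ell/3.$$

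Level $\ell$ adds an error of at most $j_\ell^{-1/2}$ and costs $O(n_\ell j_\ell)=O((2/3)^\ell nj_0)$.

Once $n_\ell\le12j_\ell$, reduce all remaining vectors to at most $j_0$, at cost $O(n_\ell^2)=O(nj_0)$. The total error is at most

$$j_0^{-1/2}\Big(1+\sum_{\ell\ge0}2^{-\ell/2}\Big)\le\delta'.$$

The inner products of the result with the $R\le2n$ vectors $\varphi_i$ cost a further $O(nj_0)$. ∎

### 4.2 Randomized Evaluation

We use the matrix Chernoff bound [19]. If $X_1,\dots,X_m$ are independent positive semidefinite $d\times d$ matrices with mean $\mathrm{Id}$ and norm at most $B$, then

$$\Pr\Big[\lambda_{\min}\Big(\sum_jX_j\Big)\le \frac m2\Big]\le d\,e^{-m/(8B)}.$$

**Lemma 3.** *Put $\eta=\min\{1,\delta\sqrt{n/R}\}$ and $m=\lceil80\eta^{-1}\log(2n)\rceil$. Eval can be implemented, with failure probability at most $n^{-3}$, using*

$$O\big((n+\sqrt{nR}/\delta)\log n\big)$$

*evaluations. It uses that many arithmetic operations plus $O(m^3)$, and $O(n+m^2)$ memory.*

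*Proof.* We work in the span of the sample features, which has dimension at most $2n$. Let $\psi$ be a random vector drawn according to the weights of $\nu$, and let $\Sigma=\mathbb E\,\psi\psi^\top$. Draw independent copies $\psi_1,\dots,\psi_m$, and let $P$ be the orthogonal projection onto their span.

Apply the matrix Chernoff bound, with $B=2/\eta$, to

$$X_j=(\Sigma+\eta\,\mathrm{Id})^{-1/2}(\psi_j\psi_j^\top+\eta\,\mathrm{Id})(\Sigma+\eta\,\mathrm{Id})^{-1/2}.$$

Except with probability $(2n)^{-4}$,

$$\frac1m\sum_j\psi_j\psi_j^\top+\eta\,\mathrm{Id}\succeq\frac12(\Sigma+\eta\,\mathrm{Id}).$$

The vector $r_i=\varphi_i-P\varphi_i$ has norm at most 1 and is orthogonal to every $\psi_j$. Testing the last inequality on it gives

$$\mathbb E\langle r_i,\psi\rangle^2\le\eta.\tag{5}$$

Let $\nu'$ be the average of $\ell$ fresh copies of $\psi$, and set $\tilde\nu=\nu'+P(\nu-\nu')$. Then

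$$\langle\tilde\nu-\nu,\varphi_i\rangle=\langle\nu'-\nu,r_i\rangle.$$

By (5) and Bernstein's inequality, this exceeds $\delta'$ in absolute value with probability at most $2\exp(-\ell\delta'^2/(2\eta+4\delta'/3))$. Thus $\ell=O((\eta/\delta^2+1/\delta)\log n)$ suffices for all $i\in\mathcal A$ simultaneously.

The $m$ kernel rows of the $\psi_j$ give their Gram matrix and the numbers $\langle\nu-\nu',\psi_j\rangle$. One consistent $m\times m$ linear system then expresses $P(\nu-\nu')$ in terms of the $\psi_j$. Each $\langle\tilde\nu,\varphi_i\rangle$ costs at most $m+\ell$ further evaluations. The total is

$$O\big((n/\eta+R\eta/\delta^2+R/\delta)\log n\big),$$

which is the stated bound by the choice of $\eta$ and $R\le2n$. The rows are processed one at a time, and $\nu'$ is stored as a vector of counts. ∎

The **deterministic version** of Algorithm 1 uses, at each call, whichever of direct summation and Lemma 2 has the smaller bound on evaluations. The **randomized version** does the same with Lemma 3.

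## 5 Theoretical Analysis

### 5.1 Upper Bounds

**Lemma 4.** *Suppose that every call of Eval meets its accuracy. After the stage with parameter $t$:*

- *(a) every variable fixed at 1 has $\hat b_i<\hat\beta$, and every variable fixed at 0 has $\hat b_i>\hat\beta$;*
- *(b) $|\mathcal A|\le N(t)$.*

*Proof.* Assume inductively that (a) holds when the stage begins. By Lemma 1, $Y_{\mathcal A}$ contains every optimal $\hat y$. Put $\rho=R/n$. Any $y,v\in Y_{\mathcal A}$ satisfy $\|w(v)-w(y)\|\le\kappa\rho$.

The point $v$ chosen in step 2(b) satisfies $\sum_{i\in\mathcal A}\tilde b_i(v_i-\hat y_i)\le0$. Together with (3), this gives

$$\frac1n\sum_ib_i(y)(v_i-y_i)\le F(\hat y)-F(y)+\delta\rho.$$

Let $d_j$ be the value of $F(y)-F(\hat y)-\delta\rho$ after $j$ inner steps. A second use of (3) yields

$$d_{j+1}\le\frac j{j+2}\,d_j+\frac{2\kappa\rho^2}{(j+2)^2}.$$

By induction, $d_j\le2\kappa\rho^2/(j+2)$ for $j\ge1$. Since $\kappa\rho\le Qt$, inequality (4) shows that the last iterate satisfies

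$$\|w(y)-\hat w\|^2\le\frac{4\kappa^2\rho^2}{J}+2\kappa\rho\delta\le\frac{t^2}{128}+\frac{t^2}{128}=\frac{t^2}{64}.$$

In step 2(c) we therefore have $|\tilde b_i-\hat b_i|\le t/8+\delta\le t/4$ for all $i\in\mathcal A$.

By the inductive hypothesis, $\hat\beta$ is the $(\lceil M\rceil-n_1)$-th smallest of the active $\hat b_i$. Order statistics are 1-Lipschitz in the maximum norm, so $|\tilde\beta-\hat\beta|\le t/4$. Thus $\tilde b_i-\tilde\beta$ and $\hat b_i-\hat\beta$ differ by at most $t/2$. Step 2(d) consequently preserves (a), and every index that stays active has $|\hat b_i-\hat\beta|\le t$. ∎

On a spread instance, the active variables at scale $t$ can move $w$ by only $O(t)$. Each stage thus needs only constant relative accuracy, and hence a constant number of inner steps.

**Theorem 1.** *On every instance, the deterministic version of Algorithm 1 returns an optimal point of (2), and the randomized version does so with probability $1-O(1/n)$. On $A$-spread instances:*

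- *(a) the deterministic version uses $O(n^{5/3})$ evaluations;*
- *(b) the randomized version uses $O(n^{4/3}\log^{2/3}n)$ evaluations, with probability $1-O(1/n)$.*

*Under the same conditions, the memory is $O(n)$, and the quadratic program in step 3 has $O(n^{1/3})$ variables. The number of arithmetic operations outside its solution obeys the same bound as the number of evaluations. The constants depend only on $\lambda$ and $A$.*

*Proof.* We always have $Q\le\max\{1,2\kappa/t\}$, so there are $O(n^{4/3})$ calls of Eval. By Lemma 3, all randomized calls meet their accuracy with probability $1-O(1/n)$. When all calls do, Lemmas 1 and 4 show that the final face contains the optimal points. Hence step 3 returns one.

Now let the instance be $A$-spread. At the beginning of stage $t$ we have $R\le2Ant$, by Lemma 4(b) or, for $t=1$, trivially. Hence $Q=O(1)$, $J=O(1)$ and $\delta=\Theta(t)$. The number of evaluations in one stage is bounded as follows.

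| Implementation of Eval | Evaluations in stage $t$ |
|---|---|
| Direct summation | $O(n^2t)$ |
| Lemma 2 | $O(nt^{-2})$ |
| Lemma 3 | $O(nt^{-1/2}\log n)$ |

The first two bounds meet at $t=n^{-1/3}$. The first and third meet at $t=(n^{-1}\log n)^{2/3}$. Summing the geometric series on both sides of these points gives (a) and (b) for step 2.

The last stage has $t<2n^{-2/3}$ and leaves at most $2An^{1/3}$ active variables. Step 3 therefore needs $O(n^{4/3})$ evaluations, and its program occupies $O(n^{2/3})$ memory.

Finally, in Lemma 3 we have $\eta=\Omega(\sqrt t)$, so $m=O(t^{-1/2}\log n)$. Thus $m^2=O(n)$, and the terms $m^3$ add up to $O(n\log^3n)$. ∎

### 5.2 Lower Bound for Zero-Error Algorithms

A zero-error algorithm may stop only when the entries it has seen prove its answer optimal. The next theorem bounds the size of such a proof on each individual instance.

**Theorem 2.** *For all $\lambda,\pi$ and $c_0>0$ there is $c>0$ with the following property for all large $n$. Put $t=n^{-1/3}$, and consider an instance such that:*

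- *(a) $K\succeq c_0\,\mathrm{diag}(0_p,\mathrm{Id}_n)$;*
- *(b) each of the intervals $[\hat\beta-t,\hat\beta)$ and $(\hat\beta,\hat\beta+t]$ contains at least $c_0nt$ of the thresholds $\hat b_i$.*

*Then every run of a zero-error algorithm on this instance makes more than $cn^{5/3}$ evaluations.*

*Proof.* Suppose that a run makes at most $cn^{5/3}$ evaluations and returns $\hat y$. Let $G$ be the graph on the unlabeled samples whose edges are the requested pairs of distinct samples.

At most $10cn^{2/3}/\pi$ vertices have degree above $\pi n/5$. The two thresholds of one sample differ by 2, so the thresholds in (b) belong to distinct samples. If $c<\pi c_0/10$, we can therefore choose an index $i$ in the left interval whose sample $u$ has degree at most $\pi n/5$. Choose any index $j$ in the right interval. By Lemma 1, $\hat y_i=1$ and $\hat y_j=0$.

Put $D=8cn^{2/3}/\pi$. At most $\pi n/4$ vertices have degree above $D$. Let $V$ consist of the vertices of degree at most $D$, other than $u$ and its neighbors. For large $n$ it omits at most $\pi n/2$ samples. Since $\hat s_v\le2$ and $\sum_v\hat s_v=2\pi n$,

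$$\sum_{v\in V}\hat s_v\ge\pi n.\tag{6}$$

Let $\mathbf 1_V$ be the indicator vector of $V$. Let $G_V$ be the adjacency matrix induced on $V$, and $\mathrm{Id}_V$ the identity on $V$, both padded with zeros. With $\eta=(D+1)^{-1/2}$, define

$$E=c_0\Big[(e_u+\eta\mathbf 1_V)(e_u+\eta\mathbf 1_V)^\top-e_ue_u^\top-\eta^2(\mathrm{Id}_V+G_V)\Big].$$

This matrix vanishes on the diagonal and at every requested entry. Since $\|G_V\|\le D$, we have $E\succeq-c_0(e_ue_u^\top+\mathrm{Id}_V)$. Assumption (a) then gives $K+E\succeq0$. So $K+E$ is the Gram matrix of a valid instance, on which the same run occurs and returns $\hat y$.

In the new instance, the thresholds of a sample $v$ at the point $\hat y$ are increased by $\frac\kappa n(E\hat s)_v$. By (6), the increase is at least $\pi\kappa c_0\eta$ for $v=u$. For every other sample it is at most $2\pi\kappa c_0\eta^2$. The new thresholds therefore satisfy

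$$b_i'-b_j'\ge\pi\kappa c_0(\eta-2\eta^2)-2t.$$

For large $n$ we have $t\sqrt{\pi/(9c)}\le\eta\le1/4$. The right-hand side is thus positive if $c$ is small enough. By (3), moving a little mass from $i$ to $j$ lowers the new objective. The run has returned a non-optimal point, which is a contradiction. ∎

The proof applies equally to an algorithm that is given the optimum and has only to verify it.

## 6 Results on Random Data

### 6.1 Independent Samples Are Spread

Fix the positive samples, and let $x_1,\dots,x_n$ be independent copies of a random point $X$. Assume that $\mathcal H$ is separable and $\varphi$ is measurable. Let $f^*=w^*+\beta^*$ minimize (1) with the empirical average replaced by $\mathbb E\,L(f(X))$. We assume that there are constants $A_0,r_0>0$ such that:

- **(R1)** $\Pr[|f(X)-\varepsilon|\le t]\le A_0t$ for $\varepsilon=\pm1$, all $t>0$, and all $f=w+\beta$ with $\|w-w^*\|+|\beta-\beta^*|\le r_0$.
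- **(R2)** For at least one $\varepsilon\in\{-1,1\}$, the variable $f^*(X)$ has density at least $1/A_0$ on $[\varepsilon-r_0,\varepsilon+r_0]$.

For example, take the Gaussian kernel and let $X$ have a bounded density with compact support. Suppose that $\nabla f^*\ne0$ wherever $|f^*|=1$ on the support, and that the density is bounded below near one such point. Then both conditions hold. Indeed, the level set is covered by finitely many boxes, on each of which some partial derivative stays away from zero for all $f$ near $f^*$. Integrating along that coordinate gives the two bounds.

**Theorem 3.** *Under (R1) and (R2),*

$$\|\hat w-w^*\|+|\hat\beta-\beta^*|=O_P(n^{-1/2}).\tag{7}$$

*Moreover, for every $\chi>0$ there is $A$ such that, for all large $n$, the instance is $A$-spread with probability at least $1-\chi$. All constants depend only on $\lambda,A_0,r_0$ and the failure probability, so the kernel and the distribution may vary with $n$.*

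*Proof.* We first prove (7) by the usual subgradient argument [20], with an extra step for the bias. By (R1), $s^*(X)=L'(f^*(X))$ is defined almost surely. Stationarity gives

$$w^*=\kappa\big(a-\mathbb E\,s^*(X)\varphi(X)\big),\qquad\mathbb E\,s^*(X)=2\pi.$$

Let $\Delta\in\mathcal H$ and $\Delta_0\in\mathbb R$ be the population means minus the empirical means of $s^*\varphi$ and $s^*$, respectively. Both have second moment $O(1/n)$. Monotonicity of $\partial L$ gives

$$0\le\frac1n\sum_u(\hat s_u-s^*(x_u))(\hat f-f^*)(x_u)=-\frac{\|\hat w-w^*\|^2}\kappa+\langle\Delta,\hat w-w^*\rangle+\Delta_0(\hat\beta-\beta^*).\tag{8}$$

Let $\beta^\circ$ be the $\lceil M\rceil$-th smallest of the $2n$ numbers $\varepsilon-w^*(x_u)$. The count of these numbers that are at most $\beta$ has variance at most $n$. Its mean is $M$ at $\beta=\beta^*$. By (R2), for $0<r\le r_0$ its mean is at least $M+nr/A_0$ at $\beta^*+r$, and at most $M-nr/A_0$ at $\beta^*-r$. Chebyshev's inequality gives $\beta^\circ-\beta^*=O_P(n^{-1/2})$. Also $|\hat\beta-\beta^\circ|\le\|\hat w-w^*\|$. Substituting these two bounds into (8) proves (7).

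To reach scales below $n^{-1/2}$ we use Gaussian smoothing, as in PAC-Bayes margin bounds [21]. Fix an orthonormal basis $(e_k)$ of $\mathcal H$, and put $g(x)=\sum_kg_k\langle e_k,\varphi(x)\rangle$ with independent standard normal $g_k$.

Consider a dyadic $t\in[n^{-2/3},1]$ and a point $c\in t\mathbb Z$ with $|c+\beta^*|\le3$. There are $O(n^{2/3})$ such pairs. Let $W(g)$ count the samples with

$$|w^*(x_u)+tg(x_u)-c|\le4t,$$

and let $q(g)$ be the probability of this event for $X$.

For fixed $g$, the variable $W(g)$ is binomial, so $e^{W(g)-2nq(g)}$ has mean at most 1 over the sample. By Fubini's theorem and Markov's inequality, with probability $1-O(1/n)$ we have $\mathbb E_g\,e^{W-2nq}\le n^2$ for all pairs $(t,c)$.

Let $\mathbb Q$ be the law of the sequence $(g_k)$ shifted by the coordinates of $(\hat w-w^*)/t$. Its relative entropy with respect to the unshifted law is $\|\hat w-w^*\|^2/(2t^2)$. The inequality $\mathbb E_{\mathbb Q}Z\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log\mathbb E_{\mathbb P}e^Z$ yields

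$$\mathbb E_{\mathbb Q}W\le2n\,\mathbb E_{\mathbb Q}q+\frac{\|\hat w-w^*\|^2}{2t^2}+2\log n.\tag{9}$$

Under $\mathbb Q$, the value $w^*(x)+tg(x)$ is normal with mean $\hat w(x)$ and variance at most $t^2$. By (7), we may assume that $\hat f$ is within $\min\{1,r_0\}$ of $f^*$. For each $\varepsilon$, choose a grid point $c$ within $t$ of $\varepsilon-\hat\beta$.

A sample with $|\hat f(x_u)-\varepsilon|\le t$ is then counted by $W$ with $\mathbb Q$-probability at least $3/4$. If $\xi$ is a standard normal variable independent of $X$, condition (R1) gives

$$\mathbb E_{\mathbb Q}q\le\Pr_{X,\xi}\big[|\hat f(X)-\varepsilon|\le t(5+|\xi|)\big]\le6A_0t.$$

Combining these facts with (7) and (9), with probability at least $1-\chi$ we have

$$N(t)=O\Big(nt+\frac1{nt^2}+\log n\Big)$$

for all the dyadic $t$ considered. Since $t\ge n^{-2/3}$, this is $O(nt)$. Other values $t\le1$ are handled by rounding up, and for $t>1$ we use $N(t)\le2n$. ∎

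### 6.2 A Family of Hard Distributions

Fix any $\lambda>0$, and put $\pi=1/4$ and $\omega=\frac12\min\{1,\kappa^{-1/2}\}$. We use the linear kernel on $\mathbb R^{m+1}$, with basis $e_0,\dots,e_m$, and the single positive sample $z=2\omega e_0$. The unlabeled distribution $\mathcal D_m$ is the law of

$$X=\omega(Ue_0+\zeta e_C).$$

Here $U\in[-1,1]$, the **sign** $\zeta\in\{-1,1\}$ and the **group** $C\in\{1,\dots,m\}$ are independent and uniform. Thus

$$k(x_u,x_v)=\omega^2\big(U_uU_v+\zeta_u\zeta_v\,\mathbf 1[C_u=C_v]\big).\tag{10}$$

We have $a=\omega e_0$ and $\kappa\omega^2\le1/4$. The population stationarity equations are satisfied by

$$s^*(X)=\mathbf 1[U>0],\qquad w^*=\tfrac34\kappa\omega e_0,\qquad f^*(X)=-1+\tfrac34\kappa\omega^2U.$$

Every $f$ within $r_0=\kappa\omega^2/4$ of $f^*$ has slope at least $\kappa\omega^2/2$ in $U$. Hence (R1) and (R2) hold **with constants independent of $m$**, and Theorem 3 applies.

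**Theorem 4.** *Draw $n$ unlabeled samples independently from $\mathcal D_m$.*

- *(a) If $m=n^3$, then with probability $1-o(1)$ every zero-error algorithm needs $\Omega(n^{5/3})$ evaluations on the resulting instance.*
- *(b) If $m=\lceil n^{1/3}\rceil$ and $n$ is large enough, every randomized algorithm that makes at most $10^{-4}n^{4/3}$ evaluations succeeds with probability at most $1/5$.*

*Proof of (a).* With probability at least $1-1/n$, all samples lie in different groups. Then $K\succeq\omega^2\mathrm{diag}(0,\mathrm{Id}_n)$. For $t=n^{-1/3}$, with probability $1-o(1)$, each of the intervals $\pm[t/3,2t/3]$ contains $\Omega(nt)$ of the values $f^*(x_u)+1$. By (7), replacing $f^*$ with $\hat f$ changes these values by $o_P(t)$, uniformly in $u$. Both assumptions of Theorem 2 follow. ∎

The reason for (b) is as follows. The signs in a group shift the scores of its members by about $m/n$, and about $m$ samples lie this close to the kink. The optimum therefore depends on the sign sums of a constant fraction of the groups. Learning one sign, however, takes about $m$ evaluations.

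To make the last statement precise, call a sample **exposed** if the algorithm has requested its kernel value with a different sample of the same group.

**Lemma 5.** *An algorithm that makes at most $q$ evaluations exposes at most $8q/m$ samples in expectation.*

*Proof.* Fix the random choices of the algorithm and all $U_u$ and $\zeta_u$. Consider a request $(u,v)$ with $v\ne u$, where $u$ is not yet exposed and has appeared in fewer than $m/2$ earlier requests. Condition on the answers so far and on the groups of all samples other than $u$. By (10), $C_u$ is uniform among the groups that contain none of its earlier partners. So the request exposes $u$ with probability at most $2/m$.

Summing over both endpoints of all requests gives at most $4q/m$ such exposures in expectation. At most $4q/m$ samples appear in $m/2$ or more requests. ∎

*Proof of Theorem 4(b).* The proof has four steps.

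**Step 1: the optimal scores.** Put $S_j=\sum_{u:C_u=j}\hat s_u\zeta_u$ and $\theta=1-\frac1n\sum_u\hat s_uU_u$. These quantities are determined by $\hat w$. Since $\sum_u\hat s_u=n/2$, we have $\theta\in[\frac12,\frac32]$. Define $\gamma$ by $\hat\beta+1=-\kappa\omega^2\theta\gamma$. Then

$$\hat f(x_u)+1=\kappa\omega^2\Big(\theta(U_u-\gamma)-\frac{\zeta_uS_{C_u}}n\Big).\tag{11}$$

Put $h=n^{-2/5}$ and

$$Z_j=\sum_{u:\,C_u=j,\ U_u>h}\zeta_u.$$

Let $\mathcal G$ be the $\sigma$-field generated by the random choices of the algorithm, its requests and their answers, all $U_u$ and $C_u$, and the signs of the samples that are exposed or have $U_u\le h$. The output is $\mathcal G$-measurable.

By (10), changing the signs of unexposed samples does not change the run. The remaining signs are therefore independent and uniform given $\mathcal G$. In particular, the $Z_j$ are conditionally independent. Each equals $\bar Z_j=\mathbb E[Z_j\mid\mathcal G]$ plus a sum of such signs.

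Call a group $j$ **good** if $|\bar Z_j|\le10m$ and it has at least $m^2/6$ unexposed samples with $U_u>h$. This property is $\mathcal G$-measurable.

**Step 2: typical instances.** With probability at least $0.85-o(1)$, the following five events all hold.

- (E1) We have $|\gamma|\le h/2$ and $\hat f(x_u)<1$ for all $u$. Moreover, $\hat f(x_u)+1$ has the sign of $U_u$ whenever $|U_u|>h$.
- (E2) Every group has at most $m$ samples with $|U_u|\le h$, and at least $m^2/3$ samples with $U_u>h$.
- (E3) Every subinterval of $[-1,1]$ of length $8m/n$ contains values $U_u$ from at least $m/2$ groups.
- (E4) At most $m/10$ groups have $|Z_j|>10m$, and at most $m/10$ have $|\bar Z_j|>10m$.
- (E5) At most $m/10$ groups have more than $m^2/6$ exposed samples.

Event (E1) has probability $1-o(1)$ by (7). So does (E2), by Chernoff bounds, because the two expected counts are $O(n^{4/15})=o(m)$ and $(\frac12-o(1))m^2$.

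For (E3), each such interval contains a cell of a fixed grid with spacing $4m/n$. A given cell misses a given set of at least $m/2$ groups with probability at most $(1-m/n)^n\le e^{-m}$. A union bound gives failure probability at most $n2^me^{-m}=o(1)$.

For (E4), we have $\mathbb E\bar Z_j^2\le\mathbb EZ_j^2\le n/(2m)\le m^2/2$. Each of the two counts therefore has mean at most $m/200$, and exceeds $m/10$ with probability at most $1/20$.

If (E5) fails, more than $m^3/60$ samples are exposed. By Lemma 5 with $q\le10^{-4}n^{4/3}$, this has probability at most $480q/m^4<1/20$.

We also note that (E1), (E2) and Lemma 1 imply

$$|S_j-Z_j|\le m\qquad\text{for all }j.\tag{12}$$

**Step 3: a correct output makes many predictions.** Call the output **committed** if there are two sets $T_0,T_1$, each of at least $m/5$ samples, such that:

- the output has $s_u=0$ on $T_0$ and $s_u=1$ on $T_1$;
- within each set, the samples belong to distinct good groups;
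- all $u,v\in T_0\cup T_1$ satisfy $|U_u|\le h$ and $|U_u-U_v|\le62m/n$.

This property is $\mathcal G$-measurable. We claim that, on (E1)–(E5), every optimal output is committed.

Consider the two intervals $\gamma\pm[23m/n,\,31m/n]$, which lie in $[-h,h]$ for large $n$. By (E2), (E4) and (E5), all but $3m/10$ groups are good and satisfy $|Z_j|\le10m$. By (E3), each interval contains representatives of at least $m/5$ such groups.

These groups have $|S_j|\le11m$ by (12), while $23\theta>11$. By (11) and Lemma 1, the representatives have $s_u=1$ in the right interval and $s_u=0$ in the left one. This proves the claim.

**Step 4: these predictions are unlikely to be all correct.** Condition on $\mathcal G$, suppose that the output is committed, and fix $T_0,T_1$. The signs of their members are determined by $\mathcal G$.

If the output is optimal and (E1) and (E2) hold, then $\hat f(x_u)\ge-1\ge\hat f(x_v)$ for all $u\in T_1$ and $v\in T_0$. Equations (11) and (12) then give

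$$\zeta_uZ_{C_u}-\zeta_vZ_{C_v}\le\tfrac32\cdot62m+2m=95m\qquad(u\in T_1,\ v\in T_0).\tag{13}$$

For a good group, $Z_j$ is a number of absolute value at most $10m$ plus a sum of at least $m^2/6$ independent uniform signs. By the central limit theorem, there is an absolute constant $c_*>0$ such that, for large $n$, each of the events $Z_j>48m$ and $Z_j<-48m$ has conditional probability at least $c_*$.

The groups within each of $T_0$ and $T_1$ are distinct. So, except with conditional probability $2(1-c_*)^{m/5}=o(1)$, some $u\in T_1$ has $\zeta_uZ_{C_u}>48m$ and some $v\in T_0$ has $\zeta_vZ_{C_v}<-48m$. This violates (13).

By Steps 3 and 4, the probability that the output is optimal and (E1)–(E5) hold is $o(1)$. By Step 2, the success probability is at most $0.15+o(1)$. ∎

By Theorem 3, there is $A=A(\lambda)$ for which the instances of Theorem 4 are $A$-spread with probability at least $0.9$. An algorithm that succeeds with probability $2/3$ on every $A$-spread instance therefore succeeds with probability at least $0.6$ in Theorem 4(b), and so it needs $\Omega(n^{4/3})$ evaluations. Likewise, Theorem 4(a) supplies $A$-spread instances on which zero-error algorithms need $\Omega(n^{5/3})$. Hence, for $\pi=1/4$, every fixed $\lambda$ and every sufficiently large fixed $A$, **both exponents of Theorem 1 are optimal**.

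## 7 Conclusions

For spread instances, fixed regularization and a bounded black-box kernel, the quadratic evaluation cost of USMO can be lowered while keeping linear memory and returning the exact optimum. The best exponent is $5/3$ if the answer must be certain, and $4/3$ if a small probability of error is acceptable.

The results are asymptotic, and we have neither optimized the constants nor tested the algorithm. The hard distributions have dimension growing with $n$, so faster methods may exist for particular kernels in fixed dimension. The remaining factor $\log^{2/3}n$ and the optimal dependence on $\lambda$ and $A$ are open.
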